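# Many Regions, Small Regions? The Accuracy that Spiking Neural Networks Gain from Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

In $T$ time steps, a leaky integrate-and-fire (LIF) neuron cuts its input space by up to order $T^2$ hyperplanes, although its firing rate takes only $T+1$ values. We study how much of this quadratic count can be turned into uniform accuracy on $[0,1]^d$, and find a sharp threshold in the width of the first layer. With fewer than $2d$ neurons, some region has diameter $\Omega(1/T)$, whatever the weights, leak and initial potentials. With $2d$ neurons, all regions can have diameter $O(T^{-5/3})$. Further neurons push the exponent towards $2$, but every non-leaky layer of fixed width misses $T^{-2}$ by a power of $T$. For random non-leaky layers we find the exact exponent. Finally, every ReLU network can be approximated with uniform error $O(T^{-2+\eta})$ by a spiking network whose size does not depend on $T$, and the exponent $2$ cannot be increased.

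## 1 Introduction

Spiking neural networks (SNNs) communicate in single bits and recover precision by running for many time steps. Since each step costs time and energy, it matters how fast the error decreases with the latency $T$. Reading off firing rates gives an error of order $1/T$.

Nguyen, Araya, Fono and Kutyniok (2025) showed that a discrete-time LIF neuron with static input can distinguish $(T^2+T+2)/2$ regions, and no more. This suggests that an error of order $T^{-2}$ might be possible. Their approximation rates, however, concern $T=1$, where even $f(x)=x$ requires order $1/\varepsilon$ neurons for accuracy $\varepsilon$. In their Section 5.2 they ask what the widths of the regions imply for the usefulness of large $T$.

We answer this question for uniform approximation, which is governed by the largest region. A single neuron has wide regions wherever its firing rate is close to a fraction with small denominator. The problem is how well several neurons can subdivide each other's wide regions.

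**Contributions.** Let $n$ be the width of the first hidden layer and $d$ the input dimension.

- For $n<2d$, no parameters improve on the order $1/T$ (Theorem 3.1). For $n=md$, explicit parameters achieve $T^{-2+1/\lfloor 3m/2\rfloor}$, so the threshold $2d$ is exact (Theorem 3.2).
- No non-leaky layer of fixed width achieves $T^{-2+o(1)}$ (Theorem 3.3). Random non-leaky layers have exponent exactly $\max\{1,\,2-2d/(n+1)\}$ (Theorem 3.4).
- A bounded number of further neurons can decode the fine partition and evaluate any given ReLU network with error $O(T^{-2+\eta})$ (Theorem 4.1).

**Related work.** A non-leaky neuron with constant current is a first-order $\Sigma\Delta$ modulator. For one modulator, the quadratic count and its connection with Farey fractions are classical (Hein et al., 1992). The optimal mean-square error has order $T^{-3}$ and is attained by a triangular filter (Güntürk et al., 2001). Discrepancy estimates give error $O(T^{-2+\eta})$ at almost every fixed input, but not uniformly (see Güntürk, 2004). We borrow this filter and these estimates for Theorem 4.1. Offsetting an input to move it away from a resonance is also standard practice in that field. Conversion of ReLU networks usually relies on firing rates (Rueckauer et al., 2017), while the faster scheme of Stöckl and Maass (2021) changes the neuron model.

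The staircase that we use for leaky neurons appears in Feely and Chua (1991) and in the theory of contracted rotations (Laurent and Nogueira, 2018). Theorem 3.3 rests on a quantitative planar version of the theorem of Bambah and Woods (1971) that a finite union of translated lattices misses convex sets of arbitrarily large volume. Adiceam et al. (2022) and Shirandami (2023) prove upper bounds for generic unions of this kind, similar in spirit to the upper bound in Theorem 3.4. We know of no earlier lower bound that gains a power for all such unions.

## 2 The network model and its resolution

We use the model of Nguyen et al. (2025) with direct encoding and membrane potential outputs. Thresholds are rescaled to $1$, and $\Omega=[0,1]^d$.

**Definition 2.1 (Discrete-time LIF-SNN).** For an input $x\in\Omega$, set $s^0(t)=x$. For layers $\ell=1,\dots,L$ and times $t=1,\dots,T$, let

$$
\begin{aligned}
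s^\ell(t)&=H\big(\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+b^\ell-\mathbf 1\big),\\
u^\ell(t)&=\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+b^\ell-s^\ell(t).
\end{aligned}
$$

Here $H=\mathbb 1_{[0,\infty)}$, the leak $\beta^\ell$ lies in $[0,1]$, and the initial potentials $u^\ell(0)$ are arbitrary. The network $\Phi$ realizes $R(\Phi)(x)=\sum_t a_t(Vs^L(t)+c)$. A layer is **non-leaky** if $\beta^\ell=1$.

Neuron $i$ of the first layer receives the constant **current** $y_i(x)=\langle w_i,x\rangle+b_i$.

**Definition 2.2 (Mesh).** The **mesh** $\Delta(\Phi)$ is the supremum of $\|x-x'\|_\infty$ over all $x,x'\in\Omega$ that produce the same first-layer spike trains.

The mesh is the diameter of the largest activation region. It measures exactly the accuracy that a first layer permits.

**Proposition 2.3 (Mesh and approximation).** Fix a first layer with mesh $\Delta$. Every network with this first layer has uniform error at least $\Delta/2$ on the identity map of $\Omega$. Conversely, every $f:\Omega\to\mathbb R$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ is approximated within $\Delta/2$ by some network with this first layer.

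By Lemma 4.2 of Nguyen et al., the regions of one neuron are cut out by at most $T(T+1)/2$ parallel hyperplanes. Counting along an edge of $\Omega$ gives the benchmark

$$
\Delta(\Phi)\ge \frac1{2nT^2}.\tag{1}
$$

## 3 Input space resolution of discrete-time LIF-SNNs

Complete proofs of all statements are given in Appendix B.

### 3.1 A threshold at two neurons per dimension

**Theorem 3.1 (Narrow layers).** If $n<2d$, then for all parameters and all $T$,

$$
\Delta(\Phi)\ge \frac{1}{864\,d^{5/2}\,T}.
$$

*Proof sketch.* For any leak, every interval of currents has a subinterval of relative length $\Omega(1/T)$ with a constant spike train. We find a direction that $d-1$ neurons do not see, such that the other $d$ can be steered independently into these subintervals. ∎

The order $1/T$ is already attained by $d$ non-leaky neurons with spike counts $\lfloor Tx_j\rfloor$. The next $d-1$ neurons therefore gain at most a constant factor. One more changes the exponent.

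**Theorem 3.2 (Complementary neurons).** For all $m\ge1$ and $T\ge12$, there is an explicit non-leaky first layer with $n=md$ neurons and

$$
\Delta(\Phi)\le 800\,T^{-2+1/\lfloor 3m/2\rfloor}.
$$

In particular, $2d$ neurons achieve $O(T^{-5/3})$, and $d\lceil\log_2T\rceil$ neurons achieve $O(T^{-2})$.

*Proof sketch.* The neurons reading one coordinate share their weight. An initial potential near $0$ or $1$ places closely spaced hyperplanes on one side of every fraction with small denominator. Geometrically decreasing biases handle the larger denominators. ∎

### 3.2 The limit of fixed width

**Theorem 3.3 (Loss of a power).** For every $n$ there are $c_n>0$ and $T_n$ such that every non-leaky first layer of width $n$, in any dimension, satisfies

$$
\Delta(\Phi)\ge T^{-2+c_n}\qquad\text{for } T\ge T_n .
$$

The parameters of the layer may depend on $T$.

*Proof sketch.* Along a line, the hyperplanes of a neuron correspond to the slopes of points in a translated planar lattice. We choose a direction in which each lattice is either almost exactly rational or far from rational. A thin sector near this direction avoids the lattices of the first kind. We stretch the sector and apply induction to the others. ∎

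**Remark (Dense forests).** The geometric statement is Proposition B.4. It gives an empty triangle of length $T$ and width of order $T^{-1+c}$ in any union of $n$ translated planar lattices. Hence, for small $\varepsilon$, some segment of length $\varepsilon^{-1-c'}$ stays $\varepsilon$-far from the union, where $c'>0$ depends only on $n$. The dense forests with visibility $O(\varepsilon^{-1-\eta})$ of Adiceam et al. (2022) and Shirandami (2023) must therefore use unboundedly many lattices as $\eta\to0$.

### 3.3 Random initialization

**Theorem 3.4 (Random layers).** Consider a non-leaky first layer with $n\ge d$ neurons and zero initial potentials. Let the pairs $(w_i,b_i)$ be independent, with a common continuous density supported on the parameters for which $0\le y_i\le1$ on $\Omega$. Put

$$
\gamma=\max\Big\{1,\ 2-\frac{2d}{n+1}\Big\}.
$$

For every $\delta>0$ there is $C$ such that, for all large $T$, we have $C^{-1}T^{-\gamma}\le\Delta(\Phi)\le CT^{-\gamma}$ with probability at least $1-\delta$.

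**Remark (Design versus chance).** At $n=2d$, the random exponent is $1+1/(2d+1)$, whereas Theorem 3.2 gives $5/3$ in every dimension.

## 4 Approximation with networks of bounded size

The later layers in Proposition 2.3 grow with $T$. For targets computed by ReLU networks, this can be avoided.

**Theorem 4.1 (Almost quadratic conversion).** Let $F$ be computed on $\Omega$ by a ReLU network, and let $0<\eta\le1$. There are constants $N$ and $C$ such that, for every $T$, some discrete-time LIF-SNN with latency $T$ and at most $N$ neurons satisfies

$$
\|R(\Phi)-F\|_\infty\le C\,T^{-2+\eta}.
$$

Its first layer is non-leaky and has $O(d/\eta)$ neurons, and its decoder uses only spike counts.

*Proof sketch.* Each coordinate is estimated by several neurons with different biases, chosen so that a majority is accurate at every input. Slightly leaky neurons compute the estimates. Their median is passed on as two spike counts, which serve as two digits. ∎

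**Remark (Optimality).** For $F(x)=x$, inequality (1) rules out any exponent above $2$. Theorem 3.3 shows that a non-leaky first layer must grow as $\eta\to0$. For $d=1$, accuracy $\varepsilon$ thus costs $\varepsilon^{-1/2+o(1)}$ neuron updates (neurons times steps) with the best choice of latency, compared with order $\varepsilon^{-1}$ at $T=1$.

## 5 Conclusion

Latency improves on the uniform accuracy of firing rates exactly when the first layer has at least $2d$ neurons, and networks of bounded size can realize almost the entire quadratic gain. We have not determined the optimal exponent for a given $n\ge2d$. In particular, we do not know whether $5/3$ is optimal at $n=2d$, and our $c_n$ is not explicit. For leaky first layers with $n\ge2d$, we have only the lower bound (1). The constructions assume exact arithmetic and noiseless inputs.

## A Roadmap to the appendix

Sections B.1–B.4 prove Theorems 3.1–3.4 in order. Section B.5 proves Proposition 2.3 and Theorem 4.1. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. We use Dirichlet's theorem in this form: for $y\in\mathbb R$ and $Q\in\mathbb N$, there is a reduced fraction $p/q$ with $q\le Q$ and $|y-p/q|\le 1/(q(Q+1))$.

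## B Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1.** Fix $\beta\in[0,1]$ and $u(0)\in\mathbb R$. Every bounded interval $J$ of currents contains an open interval of length $|J|/(216T)$ on which the spike train is constant.

*Proof.* Given a candidate train, the recursion $u(t)=\beta u(t-1)+y-s(t)$ makes each $u(t)$ an affine function of $y$ with slope in $[1,T]$. The candidate is the true train exactly when

$$
u(t)\ge0\text{ at spike times},\qquad u(t)<1\text{ at silent times}.\tag{2}
$$

So the currents producing a given train form an interval. At the cost of a factor $3$, assume that $J$ lies in $(-\infty,0)$, in $(1,\infty)$ or in $[0,1]$.

If $y<0$, a neuron that is silent once stays silent. If $y>1$, a neuron that fires once keeps firing. In either case there are at most $T+1$ trains, which suffices.

Now let $J\subset[0,1]$. Let $J'$ be its closed middle third and $g=|J'|/24$. It suffices to find $y\in J'$ such that

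$$
\text{the values of }u(t)\text{ lying in }[0,1)\text{ are all }\ge g,\text{ or are all }\le1-g.\tag{3}
$$

Indeed, (2) then persists on $(y-g/T,y)$ or on $(y,y+g/T)$, respectively.

If $\beta=1$, take $q=\lceil1/|J'|\rceil$ and $y\in J'\cap\frac1q\mathbb Z$. All potentials lie in one coset of $\frac1q\mathbb Z$, and (3) follows from $1/(2q)\ge g$. From now on let $\beta<1$.

**1. Plateaus.** For a reduced fraction $r=p/q\in[0,1)$, put

$$
\ell(r)=(1-\beta)^2\sum_{k\ge1,\ q\mid k}\beta^{k-1}=\frac{(1-\beta)^2\beta^{q-1}}{1-\beta^q},
$$

$$
Y(r)=\sum_{r'<r}\ell(r')=(1-\beta)^2\sum_{k\ge1}\beta^{k-1}\lceil kr\rceil .
$$

The plateaus $P_r=[Y(r),Y(r)+\ell(r)]\subset[0,1]$ are ordered like the fractions, do not overlap, and have total length $1$. We claim that some plateau meets $J'$ in length at least $(1-\beta)|J'|/12$.

At most two plateaus overlap $J'$ without being contained in it. We may assume that they cover less than half of $J'$. Let $S=\{r:P_r\subset J'\}$, an interval of rationals, and let $p/q\in S$ have the least denominator. Then $S$ has diameter at most $2/q$, since for $q\ge2$ it contains no multiple of $1/(q-1)$. So $S$ contains no multiple of $1/k$ for $k<q$, and at most $3k/q$ of them for $k\ge q$. Therefore

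$$
\frac{|J'|}2\le\sum_{r\in S}\ell(r)\le\frac{3(1-\beta)^2}{q}\sum_{k\ge q}k\beta^{k-1}
=3\beta^{q-1}\Big(1-\beta+\frac\beta q\Big)\le\frac{6\,\ell(p/q)}{1-\beta}.
$$

The last step uses $(1-\beta)/(1-\beta^q)\ge\max\{1-\beta,1/q\}$. This proves the claim.

**2. A periodic orbit.** Take $P_r$ as in the claim and let $y$ be the midpoint of $P_r\cap J'$. It has distance at least $(1-\beta)g$ from both ends of $P_r$. The periodic sequence

$$
a(t)=\frac y{1-\beta}-(1-\beta)\sum_{k\ge1}\beta^{k-1}\big(\lfloor tr\rfloor-\lfloor(t-k)r\rfloor\big)
$$

satisfies $a(t)=\beta a(t-1)+y-(\lfloor tr\rfloor-\lfloor(t-1)r\rfloor)$. The bracket in the sum lies between $\lfloor kr\rfloor$ and $\lceil kr\rceil$, and

$$
Y(r)+\ell(r)=(1-\beta)^2\sum_{k\ge1}\beta^{k-1}(\lfloor kr\rfloor+1).
$$

Hence $g\le a(t)\le1-g$. By (2), $a$ is an orbit of the neuron. Let $a_-$ and $a_+$ be its minimum and maximum.

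**3. The actual orbit.** Once the potential enters $[0,1)$, it stays there. If it never visits $[0,1)\setminus[a_-,a_+]$, then (3) holds. Otherwise consider the first visit.

If the value is $a_++e$ with $e>0$, then $k$ steps later the potential is the corresponding value of $a$ plus $\beta^ke$. This follows from (2), because these numbers lie in $[g,1)$. So the first alternative of (3) holds. If the value is below $a_-$, the same argument gives the second alternative. ∎

The next lemma must hold uniformly, even for nearly dependent weights. We obtain it by a maximal-volume choice.

**Lemma B.2.** For any $w_1,\dots,w_{2d-1}\in\mathbb R^d$, there are a set $C$ of $d$ indices, a unit vector $v$, and vectors $v_i$ for $i\in C$ with $|v_i|\le d$, such that

$$
\langle w_j,v\rangle=0\quad(j\notin C),\qquad \langle w_j,v_i\rangle=\delta_{ij}\langle w_j,v\rangle\quad(i,j\in C).
$$

*Proof.* The conclusion passes to limits by compactness, so assume that any $d$ of the vectors are independent. For an index set $A$, let $\operatorname{vol}A$ be the volume of the parallelepiped spanned by its vectors, with $\operatorname{vol}\emptyset=1$. Partition the indices into sets $A,B$ of sizes $d-1$ and $d$ so that $\operatorname{vol}A\cdot\operatorname{vol}B$ is maximal.

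Let $\nu$ be a unit vector orthogonal to the vectors of $A$, and let $(e_b)_{b\in B}$ be the basis dual to $(w_b)_{b\in B}$. Since $\nu=\sum_b\langle w_b,\nu\rangle e_b$, some $b$ satisfies $|\langle w_b,\nu\rangle|\,|e_b|\ge1/d$. Put $C=A\cup\{b\}$ and $v=e_b/|e_b|$. Put $v_i=\langle w_i,v\rangle f_i$, where $(f_i)_{i\in C}$ is dual to $(w_i)_{i\in C}$.

The required identities hold by construction. Moreover, $|f_i|=\operatorname{vol}(C\setminus\{i\})/\operatorname{vol}C$ and $\operatorname{vol}C=|\langle w_b,\nu\rangle|\operatorname{vol}A$. By Cramer's rule,

$$
|v_i|=\frac{\operatorname{vol}(C\setminus\{i\})\cdot\operatorname{vol}\big((B\setminus\{b\})\cup\{i\}\big)}{\operatorname{vol}A\cdot\operatorname{vol}B}\cdot\frac1{|\langle w_b,\nu\rangle|\,|e_b|}\le d,
$$

because the two sets in the numerator also partition the indices. ∎

*Proof of Theorem 3.1.* Adding neurons only refines the partition, so let $n=2d-1$. Let $x_0$ be the centre of $\Omega$ and $r=1/(4d^2)$. For $\lambda_i,\lambda\in[0,r]$, the point

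$$
x=x_0+\sum_{i\in C}\lambda_iv_i+\lambda v
$$

lies in $\Omega$. The currents of neurons outside $C$ do not depend on $\lambda$. Neuron $i\in C$ has current $y_i(x_0)+(\lambda_i+\lambda)\langle w_i,v\rangle$. By Lemma B.1, we can choose $\lambda_i$ so that its train is constant for $0<\lambda<r/(216T)$. So one region contains a segment of Euclidean length $r/(216T)$. Dividing by $\sqrt d$ gives the bound. ∎

### B.2 Proof of Theorem 3.2

For a non-leaky neuron with initial potential $u$, call $y$ a **breakpoint** if $ty+u\in\mathbb Z$ for some $t\in\{1,\dots,T\}$. The train is constant on any interval without breakpoints. If $u\in[0,1)$ and $y\in[0,1]$, the number of spikes up to time $t$ is $\lfloor ty+u\rfloor$. In this range, two currents with a breakpoint strictly between them have different trains. Let $D(y)$ be the distance from $y$ to the nearest breakpoint.

**Lemma B.3.** Let $T\ge2$.

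1. For every $y$ there is a reduced $p/q$ with $q\le T/2$, $|y-p/q|\le2/(qT)$ and $D(y)\le3/(qT)$.
2. Let $y=p/q+\zeta/T$, with $p/q$ reduced and $q\le T/2$. If $0<\mu\le|\zeta|/2$ and $u+\operatorname{sgn}(\zeta)\mu\in\frac1q\mathbb Z$, then $D(y)\le q\zeta^2/(\mu T^2)$.
3. For $y$ as in part 2 and any $u$, if $|\zeta|\ge4/q$, then $D(y)\le4q|\zeta|/T^2$.

*Proof.* For part 1, apply Dirichlet's theorem with $Q=\lfloor T/2\rfloor$. For $T-q<t\le T$, the number $ty+u$ is within $2/T\le1/q$ of $Ty+u+(t-T)p/q$. Modulo $1$, the latter numbers run through a coset of $\frac1q\mathbb Z$. So some $ty+u$ with $t\ge T/2$ is within $3/(2q)$ of an integer.

For part 2, put $t_*=\mu T/|\zeta|\le T/2$. Some integer $t\in[t_*,t_*+q)$ satisfies $tp/q+u+\operatorname{sgn}(\zeta)\mu\in\mathbb Z$. Then $p/q+\operatorname{sgn}(\zeta)\mu/t$ is a breakpoint. Its distance from $y$ is $\mu(1/t_*-1/t)\le\mu q/t_*^2$.

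For part 3, apply part 2 with an admissible $\mu\in[|\zeta|/4,|\zeta|/2]$. ∎

*Proof of Theorem 3.2.* We treat each coordinate separately, so let $d=1$. For $m=1$, use the spike count $\lfloor Tx\rfloor$. For $m\ge2$, put $a=\lfloor m/2\rfloor$ and $h=T^{1/(m+a)}$. Neuron $j$ has current

$$
y_j=\frac x2+\frac{\sigma_j}T\in[0,1],\qquad\sigma_1=0,\qquad\sigma_j=6h^{-(a+j-2)}\quad(2\le j\le m).
$$

Neurons $1$ and $2$ have initial potentials $h^{-a}$ and $1-h^{-a}$. Neurons $3,\dots,2a$ receive the initial potentials $h^{-i}$ and $1-h^{-i}$ for $1\le i<a$, in any order. If $m$ is odd, the last neuron starts at $0$.

Fix $x$. Part 1 of Lemma B.3, applied to neuron $1$, gives $x/2=p/q+\zeta/T$ with $|\zeta|\le2/q$. We show that some neuron $j$ has $D(y_j)\le196h/T^2$.

- **Case $q\ge h^{a+m-1}=T/h$.** Neuron $1$ has $D\le3h/T^2$.
- **Case $h^{a+j-2}\le q\le h^{a+j-1}$ with $2\le j\le m$.** Here $4/q\le\zeta+\sigma_j\le8h/q$. By part 3, neuron $j$ has $D\le32h/T^2$.
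- **Case $q<h^a$ and $|\zeta|\ge8h^{-a}$.** Let $i\ge1$ be minimal with $|\zeta|\ge8h^{-i}$, so that $i\le a$ and $|\zeta|\le8h^{1-i}$. Take a neuron $j$ whose initial potential is $-\operatorname{sgn}(\zeta)h^{-i}$ modulo $1$. Then $\zeta+\sigma_j$ has the sign of $\zeta$, and $2h^{-i}\le|\zeta+\sigma_j|\le2|\zeta|$. Part 2 with $\mu=h^{-i}$ gives $D\le4q\zeta^2h^i/T^2\le64h/T^2$.
- **Case $q<h^a$ and $|\zeta|<8h^{-a}$.** Take $j=1$ if $\zeta\le-2h^{-a}$, and $j=2$ otherwise. Part 2 applies with $\mu=h^{-a}$, and $|\zeta+\sigma_j|\le14h^{-a}$. Thus $D\le196qh^{-a}/T^2\le196/T^2$.

If $x<x'$ have the same trains, then at their midpoint every neuron has $D\ge(x'-x)/4$. Hence $x'-x\le784h/T^2$. Finally, $m+a=\lfloor3m/2\rfloor$. ∎

### B.3 Proof of Theorem 3.3

A **grid** is a translate of a lattice in $\mathbb R^2$. It is **separated** if distinct points have distance at least $1$. The slope of a point $(t,z)$ is $z/t$. An interval is **$T$-free** for a family of grids if it contains the slope of none of their points with $0<t\le T$.

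**Proposition B.4.** For every $n\ge0$ there is $c\in(0,1]$ such that, for all sufficiently large real $T$, any $n$ separated grids have a $T$-free interval in $[0,1]$ of length $T^{-2+c}$.

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Let $c$ be the constant for $n-1$, and suppose that the statement fails for $n$. Then there is a sequence $T\to\infty$, with grids $G_1,\dots,G_n$ for each $T$, whose $T$-free intervals in $[0,1]$ have length at most $T^{-2+o(1)}$. All asymptotics refer to this sequence, and we pass to subsequences when needed. Implied constants depend only on $n$.

Every planar lattice has a basis whose angle lies between $60^\circ$ and $120^\circ$. Dividing each basis vector by the integer part of its length only enlarges the grid. So we may assume that the lattice of $G_i$ is $L_i=g_i\mathbb Z^2$, with $g_i$ and $g_i^{-1}$ bounded.

**1. Comparing the lattices.** Put $M_i=g_i^{-1}g_1$. Let $K_i$ be a nonsingular integer matrix of least operator norm such that $\|M_i-\lambda_iK_i\|\le T^{-1/2}$ for some real $\lambda_i$. Take $K_1=I$ and $\lambda_1=1$. We may assume

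$$
\log\|K_i\|/\log T\to\alpha_i\in[0,\infty].
$$

Call $i$ **rational** if $\alpha_i=0$.

For rational $i$, put $E_i=\lambda_ig_iK_ig_1^{-1}=I+O(T^{-1/2})$. For $\xi\in[0,1]$, write the slope of $E_i(1,\xi)$ as $\xi+e_i(\xi)$. Then $e_i(\xi)=(1+o(1))P_i(\xi)$, where

$$
P_i(\xi)=\det\big((1,\xi),E_i(1,\xi)\big)
$$

is a polynomial of degree at most two. Let $s_i$ be its largest absolute coefficient. We may assume $\log s_i/\log T\to\gamma_i\in[-\infty,-1/2]$.

Fix $\kappa\in(0,1/10)$ such that $\kappa+1+\gamma_i\ne0$ for rational $i$, and $7\kappa<\alpha_i$ for all other $i$. Fix $a\in(0,\kappa/3)$ with $a<|\kappa+1+\gamma_i|$ for rational $i$. Put $Q=T^\kappa$.

**2. Choosing a direction.** Relative to a slope $\xi$, call $i$

- **aligned** if $L_i$ has a primitive vector $v_i=(t_i,\xi_it_i)$ with $t_i=QT^{o(1)}$ and $|\xi_i-\xi|\le T^{-a}/(QT)$;
- **detached** if no nonzero $(t,z)\in L_i$ satisfies

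$$
|t|\le QT^a,\qquad|z-\xi t|\le T^{a-1}.\tag{4}
$$

Choose $2n+1$ primitive vectors $X\in\mathbb Z^2$ with $|X|\asymp Q$, such that the slopes $\xi$ of the vectors $g_1X$ lie in $[1/4,3/4]$ and are at least $1/(10n)$ apart. This is possible because primitive vectors have positive density in every sector. We claim that each $i$ is aligned or detached for all but at most two of these candidates.

Suppose first that $i$ is not rational and fails to be detached for three candidates $X_1,X_2,X_3$. By (4), there are nonzero $Y_k\in\mathbb Z^2$ of norm $O(QT^a)$ whose lines make angles $O(T^{a-1})$ with those of $M_iX_k$. Write $[\cdot,\cdot]$ for the determinant, and define an integer matrix $K$ by

$$
KX=[X,X_2][Y_3,Y_2][X_1,X_3]\,Y_1+[X_1,X][Y_1,Y_3][X_3,X_2]\,Y_2 .
$$

Its norm is $O(Q^6T^{3a})=O(T^{7\kappa})$. It is linear in each of the six vectors $X_k,Y_k$, so rescaling them changes $K$ only by a scalar. Rescale so that $|X_k|=1$ and $Y_k=M_iX_k+O(T^{a-1})$. By Cramer's rule, the rescaled matrix is

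$$
\det(M_i)\,[X_3,X_2][X_1,X_3][X_1,X_2]\,M_i+O(T^{a-1}).
$$

The scalar factor is bounded away from zero. Thus $K$ is nonsingular, and a multiple of it is within $T^{-1/2}$ of $M_i$. This contradicts $7\kappa<\alpha_i$.

Now let $i$ be rational. Let $v_i$ be the primitive vector of $L_i$ on the line of $g_iK_iX$ with $t_i>0$. The greatest common divisor of the entries of $K_iX$ divides $\det K_i$, and $K_i$ and $K_i^{-1}$ have norm $T^{o(1)}$. Hence $t_i=QT^{o(1)}$. Also $\xi_i=\xi+e_i(\xi)$.

If $\kappa+1+\gamma_i<0$, then $i$ is aligned for every candidate. This includes $i=1$.

If $\kappa+1+\gamma_i>0$, Lagrange interpolation shows that $|e_i(\xi)|\asymp s_i$ for all but at most two candidates. For such a candidate, any $v=(t,z)\in L_i$ satisfying (4) has

$$
|[v,v_i]|\le QT^at_i|e_i(\xi)|+t_iT^{a-1}=o(1).
$$

So $v$ is an integer multiple of $v_i$. If $v\ne0$, then

$$
|z-\xi t|\ge t_i|e_i(\xi)|=T^{\kappa+\gamma_i+o(1)}>T^{a-1},
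$$

contrary to (4). Hence $i$ is detached, and the claim is proved.

Fix a candidate $\xi$ for which every index is aligned or detached. At most $n-1$ indices are not aligned.

**3. Avoiding the aligned grids.** An aligned grid $G_i$ lies on the lines $z=\xi_it+\mu$, where $\mu$ runs through a progression with difference $|\det g_i|/t_i=T^{o(1)}/Q$. On each line, the first coordinates of its points are $t_i$ apart. Let $\mu_i$ be the least positive value of $\mu$. We may assume $\log(Q\mu_i)/\log T\to-\delta_i$ with $\delta_i\in[0,\infty]$.

Fix $b\in(0,a/3)$ such that $5b<\delta_i$ whenever $\delta_i>0$. Put

$$
\Lambda=T^b,\qquad\omega=\frac1{\Lambda QT},\qquad W=[\xi+\omega,\xi+2\omega],\qquad\lambda=\frac{\Lambda^2}{T^2}=o(\omega).
$$

Consider a point of $G_i$ with $0<t\le T$ and slope $x\in W$. Then $\omega/2\le x-\xi_i\le3\omega$, so its line has

$$
0<\mu=(x-\xi_i)t\le3T^{-b}/Q .
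$$

This forces $\mu=\mu_i$, $\delta_i>0$ and $t\le2\mu_i/\omega$. So there are no such points if $\delta_i=0$. If $\delta_i>0$, there are at most $1+2\mu_i/(\omega t_i)$, and

$$
\frac\lambda\omega\cdot\frac{\mu_i}{\omega t_i}=T^{4b+o(1)}Q\mu_i=o(1).
$$

Hence, for all $x\in W$ outside a set of measure $o(\omega)$, the interval $[x,x+\lambda]$ lies in $W$ and is $T$-free for the aligned grids.

**4. Controlling the detached grids.** This step is the planar case of the non-divergence argument of Kleinbock and Margulis (1998). Put $\eta=\Lambda^{-c/4}$ and fix a detached $i$. For primitive $v=(t,z)\in L_i$ with $0<t\le\eta T/\Lambda$, let

$$
I_v(r)=\{x:|z-xt|\le r\Lambda/T\}.
$$

The intervals $I_v(1)$ are disjoint, because a common point of $I_v(1)$ and $I_{v'}(1)$ gives $|[v,v']|\le2\eta=o(1)$ and hence $v=v'$.

None of them contains $W$. Otherwise $t\omega\le2\Lambda/T$, so $t\le2Q\Lambda^2$ and $|z-\xi t|\le3\Lambda/T$, and $v$ would satisfy (4).

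Consequently, if $I_v(\eta)$ meets $W$, then

$$
|I_v(1)\cap W|\ge\frac{1-\eta}{2\eta}|I_v(\eta)|.
$$

Summing over $v$ shows that the intervals $I_v(\eta)$ cover measure $O(\eta\omega)=o(\omega)$ of $W$.

**5. Applying the induction hypothesis.** Choose $x\in W$ outside all exceptional sets of steps 3 and 4, and apply the linear map

$$
(t,z)\longmapsto\frac1\eta\Big(\frac\Lambda T\,t,\ \frac T\Lambda\,(z-xt)\Big).
$$

It makes the detached grids separated, since $x$ lies in no $I_v(\eta)$ and vectors with $t=0$ are stretched. It sends $0<t\le T$ to $0<t\le\Lambda/\eta$, and slopes in $[x,x+\lambda]$ to slopes in $[0,1]$. The induction hypothesis therefore gives a subinterval of $[x,x+\lambda]$ that is $T$-free for all $n$ grids and has length

$$
\lambda(\Lambda/\eta)^{-2+c}\ge T^{-2}\Lambda^c\eta^2=T^{-2+bc/2}.
$$

This contradicts the choice of the sequence. ∎

*Proof of Theorem 3.3.* Restrict to an edge of $\Omega$, so that $x\in[0,1]$, and discard neurons with weight zero. For a neuron with current $wx+b$ and initial potential $u$, the inputs giving breakpoints are the slopes of the points with $0<t\le T$ in the grid

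$$
\big\{\big(t,(k-u-bt)/w\big):t,k\in\mathbb Z\big\}.
$$

We use this grid when $|w|\le2n$.

If $|w|>2n$, the current lies in $[0,1]$ only on an interval of length less than $1/(2n)$. Choose $I=[x_0,x_0+\lambda]\subset[0,1]$, with $\lambda=1/(2n+2)$, that avoids all these intervals. On $I$, such a neuron has either $y<0$ or $y>1$ throughout. By the description of its trains in Lemma B.1, only the points with $k=t$, respectively $k=1$, then matter. These lie on a line $z=\alpha t+\alpha'$, so we use the grid $\{(t,\alpha t+\alpha'+k):t,k\in\mathbb Z\}$ instead.

In all these grids the first coordinates are integers, and points with equal first coordinate are at least $1/(2n)$ apart. The map $(t,z)\mapsto2n\,(t,(z-x_0t)/\lambda)$ makes them separated and sends slopes in $I$ to $[0,1]$. Proposition B.4 yields an interval of length $\lambda(2nT)^{-2+c}$ on which all trains are constant. Take $c_n=c/2$. ∎

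### B.4 Proof of Theorem 3.4

Almost surely, any $d$ weight vectors are independent. Spike counts determine the currents up to $1/T$, so $\Delta\le C'/T$ with a finite random $C'$ that does not depend on $T$. Together with Theorem 3.1, this settles $n<2d$.

Let $n\ge2d$ and $k=n-d+1>d$. For a fixed $K>0$, put

$$
\varepsilon=KT^{-2k/(n+1)}=KT^{-\gamma},\qquad Q=\frac1{\varepsilon T},\qquad\theta=\frac QT=\varepsilon Q^2 .
$$

Then $Q\to\infty$, $\theta\to0$ and $\varepsilon^d\theta^{-k}=K^{n+1}$. The support condition gives $\|w_i\|_1\le1$.

**1. Upper bound.** By compactness, there is a random $c>0$, not depending on $T$, such that every $v$ satisfies $|\langle w_i,v\rangle|\ge c\|v\|_\infty$ for at least $k$ indices.

Suppose that two inputs at distance more than $4\varepsilon/c$ have the same trains. At their midpoint, $k$ currents have $D\ge2\varepsilon$. Fix an $\varepsilon$-net of $\Omega$ with $O(\varepsilon^{-d})$ points. At a nearest net point, these $k$ currents have $D\ge\varepsilon$.

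By Lemma B.3, a current with $D\ge\varepsilon$ is within $2/(qT)$ of a fraction with denominator $q\le3Q$. Such currents form a set of measure $O(\theta)$ in $[0,1]$. The currents at a fixed point are independent and have bounded densities. Thus

$$
\mathbb P(\Delta>4\varepsilon/c)=O(\varepsilon^{-d}\theta^k)=O(K^{-n-1}).
$$

Taking $K$ large proves the upper bound.

**2. Lower bound.** The breakpoints are the fractions with denominator at most $T$, so the gap to the right of $p/q$ has length at least $1/(qT)$. Let $A$ be the union of the intervals $[p/q+\varepsilon,p/q+2\varepsilon]$ over all reduced $p/q\in[0,1)$ with $q\le Q/4$. These intervals are disjoint, $D\ge\varepsilon$ on $A$, and $|A|\asymp\theta$.

Put $f=\mathbb 1_A/|A|$. Farey fractions are equidistributed, so $f(y)\,dy$ converges weakly to Lebesgue measure on $[0,1]$. With $\Omega'=[1/4,3/4]^d$, define

$$
Z=\int_{\Omega'}\prod_{i=1}^kf(y_i(x))\,dx .
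$$

If $Z>0$, some $x\in\Omega'$ has its first $k$ currents in $A$. Moving from $x$ orthogonally to the other $d-1$ weight vectors shows that $\Delta\ge\varepsilon/2$.

The current $y_1(x)$ has a continuous density supported in $[0,1]$, bounded uniformly in $x$. Hence $\mathbb Ef(y_1(x))\to1$ boundedly, and $\mathbb EZ\to|\Omega'|$. Next,

$$
\mathbb EZ^2=\iint_{\Omega'\times\Omega'}G(x,x')^k\,dx\,dx',\qquad G(x,x')=\mathbb E\big[f(y_1(x))f(y_1(x'))\big].
$$

Let $r=\|x-x'\|_\infty>0$. The pair $(y_1(x),y_1(x'))$ has a continuous density supported in $[0,1]^2$, so $G(x,x')\to1$. This density is $O(1/r)$ and vanishes for $|y-y'|>r$.

The fractions defining $A$ are at least $Q^{-2}$ apart. So the integral of $f$ over an interval of length $2r$ is both $O(r+Q^{-2})$ and $O(r/\theta)$. It follows that

$$
G(x,x')=O\big(1+\theta^{-1}\min\{1,\varepsilon/r\}\big).
$$

By dominated convergence, pairs with $r\ge\varepsilon/\theta=Q^{-2}$ contribute $|\Omega'|^2+o(1)$. Since $k>d$, the remaining pairs contribute $O(\varepsilon^d\theta^{-k})=O(K^{n+1})$. By Cauchy–Schwarz,

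$$
\liminf_{T\to\infty}\mathbb P(Z>0)\ge\liminf_{T\to\infty}\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{1+O(K^{n+1})}.
$$

Taking $K$ small completes the proof. ∎

### B.5 Proofs of Proposition 2.3 and Theorem 4.1

We use three elementary building blocks.

- **Copies.** A neuron with weight $1$, bias $0$ and initial potential $0$ copies a spike train, for any leak. Hence any finite acyclic circuit of LIF neurons fed by the first layer, with individual leaks, can be arranged in layers. We place one new neuron in each layer and copy all earlier ones.
- **Gates.** A neuron with $\beta=0$ computes a threshold function of its present inputs.
- **Clocks.** A non-leaky neuron with zero weights, bias $1$ and initial potential $1-t_0$ fires exactly at the times $t\ge t_0$. With clocks and gates, we can inject a constant current during any time window, or restrict a train to a window.

*Proof of Proposition 2.3.* Inputs with the same first-layer trains have the same output, which gives the lower bound.

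For the converse, restrict each first-layer train to each single time step. Feed each result with weight $T$ into a non-leaky neuron with zero bias and zero initial potential. At time $T$, these $nT$ neurons display the entire spike pattern. Add one gate per pattern to recognize it. Let the decoder use only time $T$, and output the midpoint of the range of $f$ on the corresponding region. ∎

*Proof of Theorem 4.1.* Let the ReLU network have $L'$ hidden layers. Divide time into $2L'+4$ windows of length $M=\lfloor T/(2L'+4)\rfloor$, ignoring leftover steps. By enlarging $C$, we may assume that $M$ is large. Put $h=M^{\eta/2}$.

**1. Estimating a current.** For a non-leaky neuron with initial potential $0$ and current $y\in[0,1]$, define

$$
\begin{aligned}
K(y)&=\sum_{t\le M}(t-1)s(t)+\sum_{M<t\le2M}(2M+1-t)s(t)\\
&=\sum_{t=1}^M\big(\lfloor(t+M)y\rfloor-\lfloor ty\rfloor\big)
=M^2y+\sum_{t=1}^M\big(\{ty\}-\{(t+M)y\}\big).
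\end{aligned}
$$

Call $y$ **regular** if $|y-p/q|>1/(hq^2)$ for all fractions with $q\le M$. For regular $y$,

$$
K(y)=M^2y+O(h\log M).\tag{5}
$$

To see this, consider the sum of $\{ty\}-\frac12$ over $\ell\le M$ consecutive integers. Dirichlet's theorem gives a reduced $p/q$ with $q\le\ell$ and $|y-p/q|\le1/(q\ell)$. Regularity forces $q>\ell/h$. A block of $q$ consecutive terms sums to $O(1)$, because modulo $1$ its points $ty$ are within $1/q$ of the $q$ points of a coset of $\frac1q\mathbb Z$. Removing at most $h$ blocks leaves fewer than $\ell/2$ terms. Iterating proves (5).

**2. Choosing the biases.** Let $k$ be the least odd integer above $1+8/\eta$. We claim that there are $b_1,\dots,b_k\in[0,1/2]$ such that, for every $x\in[0,1]$, a majority of the currents $x/2+b_i$ is regular.

Choose the $b_i$ independently and uniformly, and fix a net of $[0,1]$ with spacing at most $1/(hM^2)$ and $O(hM^2)$ points. If a current is irregular at $x$, then at a nearest net point it is within $2/(hq^2)$ of a fraction with $q\le M$. At a given net point this has probability $O(\log M/h)$. So the claim fails with probability

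$$
O_k\big(hM^2(\log M/h)^{(k+1)/2}\big)=o(1).
$$

Fix such biases, and use these $k$ neurons for each coordinate $x$. By (5), the median of the half-integers

$$
z_i=K(x/2+b_i)-\lfloor M^2b_i\rfloor-\tfrac12\tag{6}
$$

equals $M^2x/2+O(M^\eta)$, uniformly in $x$.

**3. Reading out a median.** Say that a non-leaky neuron **stores** $v$ before a window if its inputs up to then sum to $-v$. We keep it silent until the window by a very negative initial potential, which a clock pulse cancels in the first step of the window. In this way it can store any affine combination of earlier spike counts.

During the window, give the neuron current $1$. It is then silent exactly in the steps $j\le\lceil v\rceil$ of the window. Take an odd number of such neurons, and a gate that fires during the window whenever a majority is silent. If the stored values have median $v$, the gate emits $\min\{M,\max\{0,\lceil v\rceil\}\}$ spikes.

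Now let $z_1,\dots,z_k$ have median $z\le M^2$. In one window, read out the stored values $z_i/M-1$, obtaining $m_1$ spikes. In the next window, use new neurons to read out $z_i-Mm_1$, obtaining $m_2$ spikes. If $z\le0$, both counts vanish. Otherwise $0<z-Mm_1\le M$. In both cases,

$$
Mm_1+m_2=\max\{0,\lceil z\rceil\}.\tag{7}
$$

**4. Storing the estimates.** To apply step 3 to (6), a neuron must store $\lambda K(y)$ for $\lambda\in\{1/M,1\}$. Give it leak $\beta=1-\varepsilon$. Feed it the first-layer spikes of the first window with weight $-\lambda\beta/\varepsilon$, and those of the second window with weight $\lambda\beta^{2M+1}/\varepsilon$. For fixed $T$ and $\varepsilon\to0$, their contribution to the potential at a time $t'\ge2M$ is

$$
\frac{\lambda\beta^{t'}}\varepsilon\Big(\sum_{M<t\le2M}\beta^{2M+1-t}s(t)-\sum_{t\le M}\beta^{1-t}s(t)\Big)
=\frac{\lambda\beta^{t'}}\varepsilon\,B-\lambda K(y)+O(\varepsilon).
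$$

Here $B=\lfloor2My\rfloor-2\lfloor My\rfloor\in\{0,1\}$ is the difference of the two spike counts. A non-leaky neuron followed by a gate can emit $B$ as a single spike at time $2M$. With weight $-\lambda\beta^{2M}/\varepsilon$, this spike cancels the first term exactly.

The blocking initial potential is also cancelled exactly, by a pulse of the appropriate size. All other weights are independent of $\varepsilon$, so the leak changes their contributions by $O(\varepsilon)$.

The ideal stored values $z_i/M-1$ and $z_i-Mm_1$ are never integers, and there are only finitely many first-layer patterns. Hence, for small $\varepsilon$, each neuron first fires at the same step as in step 3. It then keeps firing throughout the window, since its current is $1$. So (7) remains valid.

**5. Evaluating the ReLU network.** After four windows, each number $M^2x_j/2$ is represented as $Mm_1+m_2$ with error $O(M^\eta)$. By positive homogeneity, rescale the ReLU network so that all hidden preactivations are at most $1/2$ on $\Omega$.

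We proceed layer by layer, using two windows for each. Up to an error $O(M^\eta)$, each preactivation times $M^2$ is an affine combination $z$ of earlier spike counts, and $z\le M^2$ for large $M$. Step 3 with $k=1$ computes its ReLU with additional error at most $1$.

The decoder, with $a_t=1$, divides by $M^2$ and applies the final affine map. The total error is $O(M^{-2+\eta})$, and the number of neurons depends only on $\eta$ and the ReLU architecture. ∎
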